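\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\cross}{cross}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}

\title{From $k$-Player to $2$-Player Best Nash Equilibrium\\ at Constant Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We reduce the problem of approximating the best Nash equilibrium of a $k$-player game to the same problem for two players, with constant accuracy on both sides. For fixed $k$ and fixed accuracy, a game with $n$ strategies per player becomes a bimatrix game with $2^{O(\log^{5/4}n)}$ strategies, whereas solving it by sampling takes time $2^{O(\log^2n)}$. Already for $k=3$, the exponent $5/4$ is optimal among deterministic many-one reductions that compute each output payoff from at most $n^{1/25}$ input payoffs. For $k=2$ the reduction takes polynomial time. It shows that all fixed accuracies in $(0,1/2)$ give equivalent problems, provided that the tolerance on the equilibrium's value is a small enough constant. The same construction reduces the worst-case problem of finding a clique of logarithmic size to these problems. Hence the best equilibrium of a bimatrix game has no polynomial-time approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$.
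\end{abstract}

\section{Introduction}

This paper concerns the cost of replacing many players by two when equilibria are needed only to constant accuracy. Feige and Talgam-Cohen \cite{FT10} gave a direct reduction from $k$-player to 2-player approximate Nash equilibrium. Like the reductions that pass through PPAD \cite{DGP09,CDT09}, it asks for an equilibrium of the 2-player game whose error is polynomially small in the size of the input. It therefore does not compare the two problems at constant accuracy, where both can be solved in time $2^{O(\log^2n)}$ by sampling \cite{LMM03}.

We make this comparison for the \emph{best} equilibrium problem, in which the approximate equilibrium must have an average payoff close to that of the best exact one. Any fixed number of players, at any fixed accuracy, can be replaced by two players with $2^{O(\log^{5/4}n)}$ strategies. The error allowed in the 2-player equilibrium can be any constant below $1/2$. We also show that no black-box reduction improves on the exponent $5/4$. We do not obtain a constant-accuracy reduction between the problems of finding an \emph{arbitrary} equilibrium.

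The construction has two consequences for bimatrix games themselves. It amplifies accuracy in polynomial time, so the best equilibrium problem is equally hard at all accuracies below $1/2$. It also creates a gap from an exact problem: the existence of a clique of size $\log n$ in an arbitrary graph reduces to it in polynomial time. No PCP theorem is used.

The reduction first removes the products from the expected payoffs, and then passes to two players. We describe an equilibrium by $O(\log n)$ sampled pure profiles. Averages over the samples are linear quantities. The difficulty is to certify, by further averages, that the players' coordinates behave independently. This comes down to averaging over \emph{pairs} of samples. In the second step, the two players hold rows and columns of an encoding of the samples, and a violated constraint becomes a profitable deviation.

The exponent comes from the following count. With $2^b$ strategies, a pure strategy can name about $q=b/\log n$ samples. An approximate equilibrium may use only $O(b)$ pure strategies, which together contain about $bq^2$ pairs of samples. Covering all $\log^2n$ pairs would require $b\approx\log^{4/3}n$. However, a deviation can name $q$ more samples, and with these it can test that a $1/q$ fraction of the pairs is representative. Solving $bq^2=(\log^2n)/q$ gives $b=\log^{5/4}n$.

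\subsection{Preliminaries}

Logarithms are to base 2, $\avg$ is a uniform average, and $x=y\pm z$ means $|x-y|\le z$. The number of players is fixed, and accuracy parameters are fixed positive rationals. Constants in $O(\cdot)$ may depend on them.

\paragraph{Games and equilibria}
In a game $G_k$, each of $k$ players has pure strategies $[n]=\{1,\dots,n\}$ and a payoff function $u_i:[n]^k\to[0,1]$, given by a table of rationals. For a mixed profile $p=(p^1,\dots,p^k)$ and a function $F$ on $[n]^k$, we write $F(p)$ for the expectation of $F$ when the players draw independently. The \emph{value} of $p$ is $\avg_i u_i(p)$. The profile is an \emph{$\eps$-equilibrium} if no player gains more than $\eps$ by deviating. It is \emph{$\eps$-well-supported} if every pure strategy in use is within $\eps$ of a best response, which is a stronger requirement. Duplicating pure strategies does not affect the values attained by either kind of equilibrium, so we pad strategy sets freely.

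\paragraph{Computational problems}
The following are promise problems. A reduction must map yes instances to yes instances and no instances to no instances.

\begin{definition}[$(\eps,\delta)$-BEST-$k$NASH]
The input is a game $G_k$ and a rational threshold $W$. It is a yes instance if $G_k$ has an exact Nash equilibrium of value at least $W$. It is a no instance if $G_k$ has no $\eps$-equilibrium of value at least $W-\delta$.
\end{definition}

An algorithm that finds an $\eps$-equilibrium whose value is at most $\delta$ below that of the best exact equilibrium solves this problem.

\begin{definition}[HITTING-BICLIQUE]
The input is a bipartite graph, a family $\mathcal A$ of sets of left vertices, and a family $\mathcal B$ of sets of right vertices. A biclique is a complete bipartite subgraph with both sides nonempty. It is a yes instance if there are distributions on the two sides of some biclique that give every set in $\mathcal A$ and $\mathcal B$, respectively, probability at least $1/2$. It is a no instance if no biclique meets every set in $\mathcal A$ and $\mathcal B$.
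\end{definition}

\subsection{Our Results}

\begin{definition}[Black-Box Reduction]
A reduction from $(G_k,W_k)$ to $(G_2,W_2)$ is \emph{black-box of depth $D$} if $W_2$ and the number $N$ of strategies per player in $G_2$ depend only on $n$ and $W_k$, and the two payoffs in each cell of $G_2$ are computed by a deterministic decision tree that reads at most $D$ payoffs of $G_k$. The trees may depend arbitrarily on $n$ and $W_k$.
\end{definition}

For $\eps<1/2$ let $\delta(\eps)=c\,(1/2-\eps)^3$, where $c>0$ is an absolute constant determined in Section~\ref{sec:bimatrix}.

\begin{theorem}[Main]\label{thm:main}
Fix $k\ge2$, $\eps_k>0$ and $\eps_2\in(0,1/2)$. There is a deterministic algorithm that maps $(G_k,W_k)$ to an $N\times N$ bimatrix game $G_2$ and a threshold $W_2$, with the following properties.
\begin{enumerate}
\item If $G_k$ has a Nash equilibrium of value at least $W_k$, then $G_2$ has a Nash equilibrium of value $W_2$.
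\item From any $\eps_2$-equilibrium of $G_2$ of value at least $W_2-\delta(\eps_2)$, one can recover an $\eps_k$-well-supported equilibrium of $G_k$ of value at least $W_k-\eps_k$.
\item $N=2^{O(\log^{5/4}n)}$, and $N=n^{O(1)}$ if $k=2$.
\end{enumerate}
Construction and recovery take time polynomial in $N$ and in the length of their inputs. The reduction is black-box of depth $O(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:linearize}, which turns the game into a guarded system, and then Theorem~\ref{thm:bimatrix}, which turns the system into a bimatrix game.
\end{proof}

\begin{corollary}
If $(\eps_2,\delta(\eps_2))$-BEST-$2$NASH has a polynomial-time algorithm for a single $\eps_2<1/2$, then $(\eps,\eps)$-BEST-$k$NASH can be solved in time $n^{O(\log^{1/4}n)}$ for every fixed $k$ and $\eps>0$.
\end{corollary}

\begin{theorem}[The Exponent is Optimal]\label{thm:lower}
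Fix $\eps_2>0$. Every black-box reduction of depth at most $n^{1/25}$ from $(\frac1{100},\frac1{100})$-BEST-$3$NASH to $(\eps_2,\eps_2)$-BEST-$2$NASH has, at threshold $W_3=5/6$,
\[
\log N=\Omega\!\left(\frac{\log^{5/4}n}{(\log\log n)^{1/4}}\right).
\]
\end{theorem}

\begin{theorem}[Two Players]\label{thm:two}
Fix $0<\eps<1/2$ and $0<\delta\le\delta(\eps)$.
\begin{enumerate}
\item $(\eps,\delta)$-BEST-$2$NASH is polynomial-time equivalent to HITTING-BICLIQUE. In particular, all such choices of $(\eps,\delta)$ give equivalent problems.
\item Deciding whether an $n$-vertex graph has a clique of size $r$ reduces to $(\eps,\delta)$-BEST-$2$NASH in time $2^{O(r)}n^{O(1)}$. A polynomial-time algorithm for the latter would thus detect cliques of size $O(\log n)$ in polynomial time, and would imply $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:two} is proved in Section~\ref{sec:two}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

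\subsection{Related Work}

Bubelis \cite{Bub79} reduced $k$ players to three while preserving exact equilibria. The reduction of \cite{FT10} reaches two players, and recovers the original equilibrium by renormalizing probabilities. We borrow its two-step plan, but recover the equilibrium by decoding. Our chain is
\[
\text{BEST-$k$NASH}\ \le\ \text{guarded systems}\ \le\ \text{BEST-$2$NASH},
\]
and its second step passes through a robust form of HITTING-BICLIQUE.

\paragraph{Hardness of the best equilibrium}
The exact problem is NP-hard \cite{GZ89}. At constant accuracy, Hazan and Krauthgamer \cite{HK11} showed that it is as hard as finding a planted clique in a random graph. Austrin, Braverman and Chlamt\'a\v{c} \cite{ABC13} extended this to every $\eps<1/2$. They also gave a polynomial-time algorithm for $\eps=1/2$, which explains the range of $\eps$ in our theorems. Braverman, Ko and Weinstein \cite{BKW15} proved quasi-polynomial hardness under the Exponential Time Hypothesis (ETH), using PCPs and the birthday repetition of \cite{AIM14}; see also \cite{DFS16}.

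Theorem~\ref{thm:two} rules out an approximation scheme under the assumption that cliques cannot be detected in time $2^{O(r)}n^{O(1)}$. This follows from the hardness of planted clique, from ETH, and from $\mathrm{FPT}\ne\mathrm{W}[1]$. Cliques of logarithmic size were studied in \cite{PY96,FK97}.

\paragraph{Arbitrary equilibria at constant accuracy}
Rubinstein \cite{Rub16} proved quasi-polynomial hardness under ETH for PPAD, and Golowich \cite{Gol26} treated vanishing error. Deng, Li, Wang and Zhang \cite{DLWZ26} amplify a constant error in polynomial time by increasing the number of players. Our amplification stays with two players, but relies on the constraint on the value.

\paragraph{Sources of the techniques}
The sampling of equilibria is from \cite{Alt94,LMM03}. Separating the players one at a time is in the spirit of \cite{Bub79}. The test of rows against columns is from \cite{BS06,DSW06}. Certifying a column against one random coded row is a standard Merlin--Arthur protocol \cite{AW09,CCM09}. The final game, with payoffs slightly above $1/2$ on the edges of a graph, follows \cite{HK11,ABC13}. The lower bound uses an encoding argument in the style of \cite{GT00}, and the satisfiability coding lemma \cite{PPZ99}.

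\section{A Linear Product Gadget}\label{sec:gadget}

This section constructs a system of linear inequalities that forces a list of samples to behave like a product distribution.

\subsection{Guarded Systems}

\begin{definition}[Guarded System]
A \emph{guarded system} has variables $s_1,\dots,s_V$, each ranging over $\{0,1\}^w$, and a list of constraints. Its \emph{width} is $V+w$. A constraint consists of a \emph{guard}, which prescribes the values of at most two variables, tables $f_1,\dots,f_V:\{0,1\}^w\to[-1,1]$, and a threshold $\theta$. An assignment is a \emph{$\tau$-solution} if
\[
\avg_{v\in[V]}f_v(s_v)\le\theta+\tau
\]
for every constraint whose guard it matches. A \emph{solution} is a $0$-solution.
\end{definition}

We always have $\tau<1$. Hence a constraint with $f_v\equiv1$ and $\theta=0$ \emph{forbids} its guard, even in a $\tau$-solution.

Our variables will store pure profiles $z_1,\dots,z_T\in[n]^k$, called \emph{samples}. Let $\hat p^{\,i}$ be the distribution of $z^i_t$ for uniform $t$, and let $\hat p=(\hat p^{\,1},\dots,\hat p^{\,k})$. We take $n$ to be a power of two, so that every bit string of the right length names a list of samples.

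\begin{theorem}[Product Gadget]\label{thm:gadget}
Fix $k\ge2$ and $\tau\in(0,1)$, and let $\mathcal F$ be a family of at most $kn$ functions $[n]^k\to[0,1]$. There is a guarded system of width $\lambda=O(\log^{5/4}n)$, with $2^{O(\lambda)}$ constraints, whose variables store copies of $T=O(\log n)$ samples, such that:
\begin{enumerate}
\item Every sample is stored in some variable. When all copies agree, any average $\avg_t g(z_t)$ with $g:[n]^k\to[-1,1]$ can be written as the left-hand side of a constraint.
\item For every mixed profile $p$ there is a solution whose samples use only strategies in the supports of $p$, and in which $\avg_tF(z_t)=F(p)\pm\tau/2$ for all $F\in\mathcal F$.
\item In every $\tau$-solution all copies agree, and $\avg_tF(z_t)=F(\hat p)\pm4(k-1)\tau$ for all $F\in\mathcal F$.
\end{enumerate}
If each $F\in\mathcal F$ depends on only one coordinate, then $\lambda=O(\log n)$ suffices.
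\end{theorem}

In the last case we use one variable per sample and no constraints. Indeed, then $\avg_tF(z_t)=F(\hat p)$, and item 2 follows from Hoeffding's inequality. We turn to the general case.

\subsection{Construction}

Let $q$ be the least integer with $q^4\ge C\log n$, for a large constant $C=C(k,\tau)$, and let $T=q^4$. Index the samples by triples $(\alpha,\beta,\gamma)\in[q]\times[q^2]\times[q]$. We use three partitions of the indices.
\begin{itemize}
\item A \emph{batch} consists of the $q^3$ indices with a given $\alpha$. We write $t\sim t'$ if $t,t'$ lie in the same batch.
\item A \emph{group} consists of the $q$ indices with a given $(\alpha,\beta)$.
\item A \emph{band} consists of the $q$ indices with a given $(\beta,\gamma)$. A band $B$ has one member in each batch, and $B(t)$ denotes its member in the batch of $t$.
\end{itemize}

There is a variable for each $(\alpha,\beta,\beta')\in[q]\times[q^2]\times[q^2]$. It stores the samples of its \emph{first group} $(\alpha,\beta)$, its \emph{second group} $(\alpha,\beta')$, and the band $(\beta,\alpha)$. Every band is stored in some variable. We have $V=q^5$ and $w=3qk\log n$, so the width is $O(\log^{5/4}n)$. We forbid all values of one or two variables in which two copies of a sample disagree.

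Choose a variable uniformly, and then choose $t$ from its first group and $t'$ from its second. Then $(t,t')$ is uniform among the pairs with $t\sim t'$. Thus averages over single indices, and averages over pairs $t\sim t'$, are averages over variables. This gives item 1.

For every $F\in\mathcal F$, $j\in[k-1]$ and $e\in[n]^{j-1}$, write
\[
\Phi(t,t')=F(e,\ z_t^j,\ z_{t'}^{j+1},\dots,z_{t'}^k),
\]
and impose the conditions
\begin{align}
\Bigl|\avg_t\Phi(t,t)-\avg_{t\sim t'}\Phi(t,t')\Bigr|&\le\tau,\label{eq:batch}\\
\Bigl|\avg_{t'}\Bigl(\Phi(B(t'),t')-\avg_{t\in B}\Phi(t,t')\Bigr)\Bigr|&\le\tau\qquad\text{for every band }B.\label{eq:band}
\end{align}
Condition \eqref{eq:batch} is a pair of constraints with empty guards. For \eqref{eq:band}, pick a variable that stores $B$, and use each of its $2^w$ values as a guard. Under a guard the samples of $B$ are constants, so the condition is an average over the single index $t'$. The number of constraints is $2^{O(w)}$. Each table entry depends on $O(q^2)$ values of one function $F$.

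\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
For item 2, draw the samples independently from $p$. By Hoeffding's inequality, each estimate $\avg_tF(z_t)=F(p)\pm\tau/2$ fails with probability at most $2e^{-\Omega(\tau^2T)}$.

The coordinates of a sample are independent, so $\Phi(t,t')$ has the same expectation for all pairs, including those with $t=t'$. Hence the difference in \eqref{eq:batch} has mean zero. Changing one sample changes it by at most $3/T$. By McDiarmid's inequality, \eqref{eq:batch} fails with probability at most $2e^{-\Omega(\tau^2T)}$.

For \eqref{eq:band}, condition on the $j$'th coordinates of all samples. The $T$ terms of the outer average are now independent and lie in $[-1,1]$. The conditional mean of $\Phi(t,t')$ is a number $\phi(t)$ that does not depend on $t'$. The outer average therefore has mean $\avg_{t'}\phi(B(t'))-\avg_{t\in B}\phi(t)$, which is zero because the batches have equal size. Hoeffding's inequality gives the same failure bound. There are $O(n^kT)$ events in all, so for large $C$ some choice of samples avoids them.

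For item 3, take a $\tau$-solution. Its copies agree, and \eqref{eq:batch} and \eqref{eq:band} hold with $2\tau$ in place of $\tau$. As $B$ ranges over the bands, $B(t')$ ranges uniformly over the batch of $t'$. Averaging \eqref{eq:band} over the bands thus gives
$\avg_{t\sim t'}\Phi(t,t')=\avg_{t,t'}\Phi(t,t')\pm2\tau$. Together with \eqref{eq:batch},
\begin{equation}\label{eq:split}
\avg_t\Phi(t,t)=\avg_{t,t'}\Phi(t,t')\pm4\tau.
\end{equation}
For $j\in[k]$, draw $e$ from $\hat p^{\,1}\otimes\dots\otimes\hat p^{\,j-1}$ and put $H_j=\E_e\avg_tF(e,z_t^j,\dots,z_t^k)$. Taking the expectation of \eqref{eq:split} over $e$ gives $H_j=H_{j+1}\pm4\tau$. Since $H_1=\avg_tF(z_t)$ and $H_k=F(\hat p)$, item 3 follows.
\end{proof}

\section{Linearizing the Best Equilibrium Problem}\label{sec:linearize}

With the product gadget in place, the equilibrium conditions become averages over single samples.

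\begin{theorem}[Games to Guarded Systems]\label{thm:linearize}
Fix $k\ge2$ and $\eps_k\in(0,1]$, and let $\tau=\eps_k/(12k)$. From $(G_k,W_k)$ one can construct a guarded system of width $\lambda$ with $2^{O(\lambda)}$ constraints, where $\lambda=O(\log^{5/4}n)$, and $\lambda=O(\log n)$ if $k=2$, such that:
\begin{enumerate}
\item If $G_k$ has a Nash equilibrium of value at least $W_k$, then the system has a solution.
\item In every $\tau$-solution, $\hat p$ is an $\eps_k$-well-supported equilibrium of value at least $W_k-\eps_k$.
\end{enumerate}
The construction takes time polynomial in $2^\lambda$ and the input length. Only the tables depend on the payoffs of $G_k$, and each table entry depends on $O(\sqrt{\log n})$ of them.
\end{theorem}

\subsection{The Reduction}

For each player $i$ and strategy $a$, let $F_{i,a}(z)=u_i(a,z^{-i})$. Apply Theorem~\ref{thm:gadget} to these $kn$ functions. When $k=2$, each of them depends on one coordinate. Add the following conditions for every sample $z_{t_0}=(a_1,\dots,a_k)$:
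\begin{align}
\avg_t\bigl(F_{i,a}(z_t)-F_{i,a_i}(z_t)\bigr)&\le\tau\qquad\text{for all }i\in[k],\ a\in[n],\label{eq:br}\\
\avg_t\avg_iF_{i,a_i}(z_t)&\ge W_k-\tau.\label{eq:val}
\end{align}
As before, the values $a_1,\dots,a_k$ are supplied by a guard on a variable that stores $z_{t_0}$.

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:linearize}]
Let $p$ be a Nash equilibrium of value at least $W_k$, and take the solution from item 2 of Theorem~\ref{thm:gadget}. Each sampled strategy $a_i$ is a best response, so $F_{i,a_i}(p)=u_i(p)\ge F_{i,a}(p)$. The sample averages have error at most $\tau/2$, which gives \eqref{eq:br} and \eqref{eq:val}.

Conversely, a $\tau$-solution satisfies \eqref{eq:br} and \eqref{eq:val} with $2\tau$ in place of $\tau$. By item 3 of Theorem~\ref{thm:gadget}, for every sample $(a_1,\dots,a_k)$,
\[
F_{i,a}(\hat p)-F_{i,a_i}(\hat p)\le8k\tau
\qquad\text{and}\qquad
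\avg_iF_{i,a_i}(\hat p)\ge W_k-4k\tau.
\]
The first inequality says that $\hat p$ is $8k\tau$-well-supported. In particular $u_i(\hat p)\ge F_{i,a_i}(\hat p)-8k\tau$, so the value of $\hat p$ is at least $W_k-12k\tau$. The claims about size and dependence follow from the construction.
\end{proof}

\section{Reducing Guarded Systems to Bimatrix Games}\label{sec:bimatrix}

We now give the variables to two players. A guard concerns only two of the $V$ variables, yet its violation must change a payoff by a constant. An error-correcting code makes this possible.

\begin{theorem}[Guarded Systems to Bimatrix Games]\label{thm:bimatrix}
Fix $\tau\in(0,1)$ and $\eps_2\in(0,1/2)$. From a guarded system of width $\lambda$ with $m$ constraints one can construct a bimatrix game with $N=(m+1)2^{O(\lambda)}$ strategies, and a threshold $W_2$ depending only on $\eps_2$, such that:
\begin{enumerate}
\item If the system has a solution, then the game has a Nash equilibrium of value $W_2$.
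\item From any $\eps_2$-equilibrium of value at least $W_2-\delta(\eps_2)$ one can recover a $\tau$-solution.
\end{enumerate}
Both steps take time polynomial in $N$ and the length of their inputs. The strategy sets do not depend on the tables, and each cell depends on $O(1)$ table entries.
\end{theorem}

The main step is a construction of bicliques that tolerates a few missing edges.

\begin{lemma}[Guarded Systems to Bicliques]\label{lem:biclique}
There is an absolute constant $\mu\in(0,1/2)$ with the following property. For fixed $\tau\in(0,1)$, a guarded system can be turned into an instance of HITTING-BICLIQUE with $(m+1)2^{O(\lambda)}$ vertices and sets, such that:
\begin{enumerate}
\item If the system has a solution, then the instance is a yes instance.
\item Let $\eta\in(0,1]$. Suppose distributions $x,y$ give every set in $\mathcal A,\mathcal B$, respectively, probability at least $\eta$, and independent draws from them fail to form an edge with probability less than $\mu\eta^2$. Then a $\tau$-solution can be recovered from $x,y$. Here $x,y$ may also put mass on extra isolated vertices that lie in no set.
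\end{enumerate}
Both steps take time polynomial in the size of the instance and the length of their inputs.
\end{lemma}

\subsection{Rows and Columns}

Let $\dist$ denote the fraction of entries in which two matrices differ. The next lemma is due to Dinur, Sudan and Wigderson \cite{DSW06}. A proof appears in Appendix~\ref{app:code}.

\begin{lemma}[Robust Product Code]\label{lem:code}
There are constants $\kappa\in(0,1)$ and $\rho\ge1$ such that, for every sufficiently large power of two $L$, one can construct in time $L^{O(1)}$ a matrix $E\in\F_2^{L\times d}$ of rank $d\ge L/2$ with these properties.
\begin{enumerate}
\item Every nonzero word of the code $\{E\xi:\xi\in\F_2^d\}$ has at least $\kappa L$ ones.
\item If every row of $R\in\F_2^{L\times L}$ and every column of $S\in\F_2^{L\times L}$ is a codeword, then $\dist(S,EXE^{\top})\le\rho\dist(R,S)$ for some $X\in\F_2^{d\times d}$.
\end{enumerate}
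\end{lemma}

Fix a rational $\mu>0$ with $2\mu+3\rho\mu/\kappa<\kappa/2$. Take such a code with $d\ge V+w$ and $L=O(\lambda)$, and let $E_1,\dots,E_L\in\F_2^d$ be the rows of $E$. The \emph{content} of a vector in $\F_2^d$ is the string in its coordinates $V+1,\dots,V+w$. An assignment will be represented by a \emph{symmetric} matrix $X\in\F_2^{d\times d}$ whose $v$'th row has content $s_v$, for $v\in[V]$. Its $v$'th column then has content $s_v$ too. Averages will be checked on rows of $X$, and guards on columns.

There are three kinds of statements about $X$. In each, $\xi,\zeta\in\F_2^d$.
\begin{itemize}
\item A \emph{coded row} $(i,\xi)$, with $i\in[L]$, has \emph{direction} $r=E_i$ and asserts $X^{\top}r=\xi$.
\item A \emph{plain row} $(v,\xi)$, with $v\in[V]$, has the $v$'th unit vector as its direction $r$ and asserts $X^{\top}r=\xi$.
\item A \emph{coded column} $(j,\zeta)$, with $j\in[L]$, asserts $XE_j=\zeta$.
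\end{itemize}
A row and a coded column \emph{agree} if $\langle\xi,E_j\rangle=\langle r,\zeta\rangle$. True statements agree, since both sides equal $r^{\top}XE_j$.

\subsection{The Reduction}

Decreasing $\tau$ if necessary, assume that $2/\tau$ is an integer. Let $h$ be a constant with $(1-\min\{\mu,\kappa,\tau/4\})^h\le1/2$.

\paragraph{The graph}
A left vertex is a sequence of $h$ coded rows and $h$ plain rows. A right vertex is a sequence of $h$ coded columns. They are adjacent if each row agrees with each column.

\paragraph{The sets}
For $a\in[d]$ and $z\in\F_2^d$, let $A(a,z)$ be the set of left vertices containing a coded row $(i,\xi)$ with $\xi_a\ne\langle E_i,z\rangle$. These vertices contradict the claim that column $a$ of $X$ is $z$. The families contain the following sets.
\begin{itemize}
\item \emph{Spreading sets.} For each $I\subseteq[L]$ with $|I|\ge\mu L$, put in $\mathcal A$ the set of left vertices containing a coded row with index in $I$. Put in $\mathcal B$ the set of right vertices containing a column with index in $I$.
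\item \emph{Symmetry sets.} Whenever $z_{a'}\ne z'_a$, put $A(a,z)\cup A(a',z')$ in $\mathcal A$.
\item \emph{Constraint sets.} Take a constraint with tables $f_v$ and threshold $\theta$. For each variable $a$ in its guard, take a vector $z^a$ whose content is the prescribed value. Take also $g\in[-1,1]^V$, with entries that are multiples of $\tau/2$, such that $\avg_vg_v>\theta+\tau/2$. For every such choice, put in $\mathcal A$ the union of the sets $A(a,z^a)$ and the set of left vertices containing a plain row $(v,\xi)$ with $f_v(\text{content of }\xi)<g_v$.
\end{itemize}
We keep one copy of a set for each choice that defines it. There are $(m+1)2^{O(\lambda)}$ vertices and sets. Membership of a vertex in a set depends on at most $h$ table entries.

\paragraph{The game}
Let $\eta=(1/2-\eps_2)/3$ and $W_2=1/2+\eta$. Let $c=\mu/54$, so that $\delta(\eps_2)=\mu\eta^3/2$. Player 1 chooses a left vertex or a set in $\mathcal B$. Player 2 chooses a right vertex or a set in $\mathcal A$. If they choose adjacent vertices, both receive $W_2$. A player who chooses a set receives 1 if the opponent chooses a vertex outside that set. All other payoffs are 0.

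\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:biclique}]
For item 1, let the symmetric matrix $X$ represent a solution. Call a vertex \emph{truthful} if all its statements are true of $X$. The truthful vertices form a biclique. Draw them by choosing all indices independently and uniformly.

By the choice of $h$, every spreading set has probability at least $1/2$. So does $A(a,z)$ whenever $z$ is not column $a$ of $X$, by the distance of the code. This covers all symmetry sets, and all constraint sets in which some $z^a$ is wrong. In any other constraint set the solution matches the guard, so $\avg_v(g_v-f_v(s_v))>\tau/2$. Each term is at most 2. Hence $f_v(s_v)<g_v$ for at least a $\tau/4$ fraction of the variables, and this set has probability at least $1/2$ as well.

For item 2, we first find a matrix $X$. Call a right vertex \emph{typical} if it is nonadjacent to a draw from $x$ with probability at most $\mu\eta$. By Markov's inequality, the other right vertices have total mass less than $\eta$. Every spreading set in $\mathcal B$ therefore contains a typical vertex. It follows that the set $J$ of indices occurring in typical vertices has size greater than $(1-\mu)L$. For each $j\in J$, choose a typical vertex $y_j$ and a column $(j,\zeta_j)$ in it. For $j\notin J$ put $\zeta_j=0$.

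Call a left vertex \emph{good} if it is nonadjacent to $y_j$ for at most $\mu L$ indices $j\in J$. Under $x$ the expected number of such indices is at most $\mu\eta L$, so the vertices that are not good have mass less than $\eta$. Consequently,
\begin{equation}\label{eq:good}
\text{every set in $\mathcal A$ contains a good vertex.}
\end{equation}
By the spreading sets, for all but at most $\mu L$ indices $i$ we can choose a coded row $(i,\xi_i)$ from a good vertex. Put $\xi_i=0$ for the other indices.

Let $R_{ij}=\langle\xi_i,E_j\rangle$ and $S_{ij}=\langle E_i,\zeta_j\rangle$. The rows of $R$ and the columns of $S$ are codewords, and $\dist(R,S)\le3\mu$. Lemma~\ref{lem:code} gives a matrix $X$ with $\dist(S,EXE^{\top})\le3\rho\mu$. By the distance of the code,
\begin{equation}\label{eq:columns}
\zeta_j=XE_j\quad\text{for all but at most }3\rho\mu L/\kappa\text{ indices }j.
\end{equation}

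Consider any row of a good vertex, with direction $r$ and vector $\xi$. For all but $(2\mu+3\rho\mu/\kappa)L<\kappa L$ indices $j$,
\[
\langle\xi,E_j\rangle=\langle r,\zeta_j\rangle=\langle X^{\top}r,E_j\rangle.
\]
Hence $\xi=X^{\top}r$. So every good vertex is truthful for $X$, and by \eqref{eq:good} every set in $\mathcal A$ contains a truthful vertex.

If $z$ is column $a$ of $X$, then $A(a,z)$ contains no truthful vertex. The symmetry sets therefore force $X$ to be symmetric. Let $s_v$ be the content of its $v$'th row, and take a constraint whose guard this assignment matches. Let $z^a$ be column $a$ of $X$, and let $g_v$ be $f_v(s_v)$ rounded down to a multiple of $\tau/2$. If $\avg_vg_v>\theta+\tau/2$, these choices define a constraint set with no truthful vertex, which is impossible. Thus $\avg_vf_v(s_v)\le\theta+\tau$, and we have a $\tau$-solution.

To recover it, compute the vectors $\zeta_j$ from $x$ and $y$. By \eqref{eq:columns}, the word formed by their $v$'th coordinates differs from the encoding of row $v$ of $X$ in fewer than $\kappa L/2$ places. Trying all $2^d$ vectors finds that row.
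\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bimatrix}]
If the system has a solution, let the players use the distributions from item 1 of Lemma~\ref{lem:biclique}. Both receive $W_2$. A deviation to a vertex pays at most $W_2$, and a deviation to a set pays at most $1/2$. This is a Nash equilibrium.

Now let $(x,y)$ be an $\eps_2$-equilibrium of value at least $W_2-\delta(\eps_2)$. Let $\pi$ be the probability that the players do not choose an edge. Every cell other than an edge has value at most $1/2=W_2-\eta$, so $\pi\le\delta(\eps_2)/\eta=\mu\eta^2/2$.

Player 2 receives at most $W_2+\pi$. Deviating to $A\in\mathcal A$ pays her at least $1-\pi-x(A)$. Therefore
\[
x(A)\ge1-W_2-\eps_2-2\pi=2\eta-2\pi\ge\eta.
\]
The same holds for $y$ and the sets in $\mathcal B$. Regarding the strategies that are sets as isolated vertices, item 2 of Lemma~\ref{lem:biclique} yields a $\tau$-solution.
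\end{proof}

\subsection{Consequences for Two Players}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
To reduce $(\eps,\delta)$-BEST-2NASH to HITTING-BICLIQUE, apply Theorem~\ref{thm:linearize} with $k=2$ and accuracy $\min\{\eps,\delta\}$, and then Lemma~\ref{lem:biclique}. The width is $O(\log n)$, so this takes polynomial time. Yes instances are preserved. If some biclique meets every set, the uniform distributions on its sides satisfy item 2 of the lemma for some $\eta>0$. In that case the input was not a no instance.

For the converse, take an instance of HITTING-BICLIQUE of size $n$. Use $O(\log n)$ variables, each naming a left and a right vertex. Forbid strings that are not such names, and forbid every nonadjacent pair of a left and a right vertex, within a variable or between two variables. Require that each set contain at least a quarter of the vertices named on its side, counted with multiplicity. In a yes instance, independent sampling gives a solution by Hoeffding's inequality. Any $1/8$-solution gives a biclique meeting every set. Theorem~\ref{thm:bimatrix} completes the reduction.

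For cliques, use $r$ variables, each naming a vertex. Forbid strings that are not names, and pairs of equal or nonadjacent vertices. The width is $r+O(\log n)$. Both the solutions and the $1/2$-solutions are exactly the ordered cliques of size $r$. Apply Theorem~\ref{thm:bimatrix}.
\end{proof}

\section{A Lower Bound for Black-Box Reductions}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The hard games contain small matrices, and an entry of such a matrix can be read only by guessing two secret keys. A cell of the bimatrix game can find few keys. Using this, we turn a yes instance into a no instance while preserving an approximate equilibrium of the bimatrix game. Throughout, $n$ is sufficiently large.

\subsection{Construction}

Let $\nu=\lfloor\sqrt n\rfloor$ and $\ell=\log\nu$, and let $T$ be the largest even integer not exceeding $\ell/10$. Let $P_1,P_2$ be disjoint sets of $T$ \emph{positions} each, and let $P=P_1\cup P_2$. A game is specified by a function $\key:P\to[\nu]$ and matrices $M_1,\dots,M_\nu\in\{0,1\}^{P_1\times P_2}$.

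Player $i\in\{1,2\}$ chooses a \emph{guess} $(t,g)\in P_i\times[\nu]$, which is \emph{correct} if $g=\key(t)$. Player 3 chooses \emph{pass}, or an index $a\in[\nu]$, or a set $S$ of size $T/2$ contained in $P_1$ or in $P_2$. Each player has at most $n$ strategies. All payoffs are zero unless both guesses are correct. If they are correct, with positions $t,t'$, the payoffs are
\[
\text{pass}:\ (1,1,\tfrac12),\qquad
a:\ (0,0,M_a(t,t')),\qquad
S:\ (0,0,\mathbf 1[t\in S\text{ or }t'\in S]).
\]
The \emph{density} of a matrix is its fraction of ones.

\begin{lemma}[Yes and No Instances]\label{lem:yesno}
At threshold $5/6$, the game is a yes instance of $(\frac1{100},\frac1{100})$-BEST-$3$NASH if every $M_a$ has density at most $1/2$. It is a no instance if some $M_a$ has density at least $0.9$.
\end{lemma}

\begin{proof}
In the first case, uniform correct guesses together with pass form a Nash equilibrium of value $5/6$.

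In the second case, suppose a $0.01$-equilibrium has value at least $5/6-0.01$. Every outcome other than two correct guesses and pass has value at most $1/3$, so this event has probability at least $0.98$. Player 3 then receives at most $0.51$, and none of her deviations pays more than $0.52$.

Condition on both guesses being correct. The two positions are independent, and each falls in any given half of $P_i$ with probability at most $0.52/0.98<0.54$. A distribution at total variation distance $\Delta$ from uniform gives its most likely half probability at least $(1+\Delta)/2$. So each position is within distance $0.08$ of uniform. Deviating to the dense matrix then pays at least $0.98(0.9-0.16)>0.52$, a contradiction.
\end{proof}

For $C\subseteq P$, let $\cross(C)$ be the matrix whose entry $(t,t')$ is 1 exactly when $t\in C$ or $t'\in C$. Let $\mathcal C$ be the family of matrices obtained from some $\cross(C)$ with $|C|\le T/2$ by changing at most $\ell/(40\log\ell)$ ones to zeros. All of them have density at most $1/2$, and
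\[
|\mathcal C|\le4^T(T^2+1)^{\ell/(40\log\ell)}\le\nu^{1/4}.
\]
We call $(M_1,\dots,M_\nu)\in\mathcal C^\nu$ a \emph{background}. Every background gives a yes instance.

Suppose a reduction as in Theorem~\ref{thm:lower} has $\log N\le c_0\ell^{5/4}/(\log\ell)^{1/4}$, where $c_0>0$ is a small constant chosen at the end. Its depth is $D\le\nu^{1/10}$. By padding, we may assume that $b=\log N$ is this bound rounded up. Fix a constant $\beta\le\min\{\eps_2,1\}/5$ with $1/\beta$ an integer, and set
\[
q=\lceil10b/\ell\rceil,\qquad u=2q/\beta,\qquad Q=qu.
\]
Then
\begin{equation}\label{eq:q}
q^4=O(c_0^4\,\ell/\log\ell).
\end{equation}
In this section, constants in $O(\cdot)$ depend on $\beta$ but not on $c_0$.

\subsection{Few Keys are Found}

A query to the payoffs contains two guesses. It \emph{finds} the position of each correct one. The answer is determined by which guesses are correct and by at most one matrix entry, whose two positions the query finds.

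Fix the keys, a background and an index $a$. A \emph{trial} is a pair $\sigma=(j,M)$, where $j$ is a strategy of one player of the bimatrix game and $M$ is any matrix in $\{0,1\}^{P_1\times P_2}$. For a strategy $i$ of the other player, let $K(i,\sigma)$ be the set of positions found by the tree of the cell determined by $i$ and $j$, when $M_a$ is replaced by $M$. For a list $U$ of strategies and a list $\Sigma$ of trials, let $K(U,\Sigma)$ be the union of these sets.

Call the keys \emph{safe} for a background if $|K(U,\Sigma)|\le Q$ for every $a$, every list $U$ of at most $u$ strategies of either player, and every list $\Sigma$ of at most $u$ trials of the other player.

\begin{lemma}[Safe Keys]\label{lem:safe}
Some choice of keys is safe for at least half of the backgrounds.
\end{lemma}

\begin{proof}
Fix a background and choose the keys independently and uniformly. Fix $a$, a list $U$ of length $u$, and the strategies of $u$ trials, but not their matrices. Suppose that for some choice of matrices at least $Q$ positions are found. Run the $u^2$ trees in a fixed order, stopping when the $Q$'th position is found.

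Record which of the at most $2u^2D$ guesses found a new position. Record also the entries of the trials' matrices, in the order in which they are first read. There are at most $uQ^2$ such entries, since each lies between two positions already found. The record determines the run: a guess at a new position is correct exactly when it is recorded, and a guess at an old position can be compared with the known key. Hence the record determines $Q$ distinct positions and their keys. The event in question has probability at most
\[
(2u^2D)^Q\,2^{uQ^2}\,\nu^{-Q}\le\nu^{-0.7Q},
\]
where we used $2u^2D\le\nu^{1/5}$ and $uQ=O(q^3)\le\ell/10$.

The number of choices that we fixed is at most $2\nu N^{2u}\le2\nu^{1+Q/5}$. Since $Q\ge10$, the keys are safe with probability at least $1/2$. Averaging over backgrounds proves the lemma.
\end{proof}

Fix such keys from now on.

\subsection{An Equilibrium That Ignores One Matrix}

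We use the sampling theorem of \cite{LMM03}. It gives a number $s=O(\log N/\beta^2)=O(q\ell)$ such that, for every Nash equilibrium of an $N\times N$ game, there is a $\beta$-equilibrium whose payoffs are within $\beta$ of it and in which each player is uniform on a list of $s$ strategies. Say that a pair $(x,y)$ of such lists \emph{succeeds} on a 3-player game if it is a $\beta$-equilibrium of value at least $W_2-\beta$ in the resulting bimatrix game.

\begin{lemma}[A Free Matrix]\label{lem:free}
There are lists $x,y$, a background for which the keys are safe, and an index $a$, such that:
\begin{enumerate}
\item The pair $(x,y)$ succeeds whenever $M_a$ is replaced by a matrix in $\mathcal C$.
\item The cells in $x\times y$ keep their payoffs when $M_a$ is replaced by any matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Some pair succeeds on each background, and there are at most $N^{2s}$ pairs. So a single pair $(x,y)$ succeeds on a set $\mathcal Z$ of backgrounds for which the keys are safe, with
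\begin{equation}\label{eq:dense}
|\mathcal Z|/|\mathcal C|^\nu\ge\tfrac12N^{-2s}=2^{-O(b^2)}.
\end{equation}

Success consists of one inequality for each deviation and one for the value. Each is decided by a tree that inspects at most $\omega=2s^2D\le\nu^{1/5}$ coordinates of the background. The rejecting leaves of these trees are \emph{forbidden} partial assignments, each to at most $\omega$ coordinates. The pair succeeds exactly on the backgrounds that extend none of them.

Call $a$ \emph{free} at a background in $\mathcal Z$ if item 1 holds there. Suppose that every background in $\mathcal Z$ has at least $\nu/2$ coordinates that are not free. Following \cite{PPZ99}, assign the coordinates in a random order. Give each a uniform value among those that complete no forbidden assignment, and abort if there is none.

Fix a background in $\mathcal Z$. For each coordinate $a$ that is not free, some forbidden assignment involves $a$ and agrees with the background on its other coordinates. With probability at least $1/\omega$, the coordinate $a$ comes last among these. In that case at most $|\mathcal C|-1$ values are available at $a$ on the way to this background. By Jensen's inequality, the process outputs the background with probability at least
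\[
|\mathcal C|^{-\nu}\,(1-1/|\mathcal C|)^{-\nu/(2\omega)}.
\]
These probabilities sum to at most 1, so $|\mathcal Z|/|\mathcal C|^\nu\le e^{-\nu/(2\omega|\mathcal C|)}\le e^{-\sqrt\nu}$. This contradicts \eqref{eq:dense}.

Thus some background in $\mathcal Z$ has at least $\nu/2$ free coordinates. The trees of the cells in $x\times y$ inspect at most $s^2D<\nu/2$ of its coordinates. Choose a free coordinate $a$ that they do not inspect.
\end{proof}

Fix these lists, this background and this index. We identify $x$ and $y$ with their uniform distributions.

\subsection{What a Deviation Can Find}

The two strategies of a cell might find keys together that neither finds alone. The next lemma shows that, for most strategies in $x$, the positions found still split into a part belonging to that strategy, a part belonging to the deviation, and a fixed set. Let $\theta=16q/T$. By \eqref{eq:q}, we have $\theta\le1/u$ and $Qu\theta\le\beta$.

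\begin{lemma}[Splitting]\label{lem:split}
There is a set $H\subseteq P$ with $|H|\le T/8$, and there are sets $K_i\subseteq P$ of size at most $u$ for the strategies $i$ in $x$, such that:
\begin{enumerate}
\item Every position $t$ satisfies $\Pr_{i\sim x}[t\in K_i]\le\theta$.
\item For every trial $\sigma$ of the other player there is a set $C_\sigma$ of size at most $u$ with
\[
\Pr_{i\sim x}\bigl[K(i,\sigma)\subseteq K_i\cup C_\sigma\cup H\bigr]\ge1-4\beta.
\]
\end{enumerate}
The same holds for $y$.
\end{lemma}

\begin{proof}
Let $U=(i_1,\dots,i_u)$ consist of independent draws from $x$, and let $U'=(i_1,\dots,i_{u-1})$. Start with an empty list $\Sigma$. Add a trial as long as some trial increases
\[
\E|K(U,\Sigma)|+\E|K(U',\Sigma)|
\]
by more than $2q$. Since the keys are safe, this sum is at most $2Q=2qu$ while $|\Sigma|\le u$. The process therefore stops with $|\Sigma|<u$. At that point every trial $\sigma$ satisfies
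\begin{equation}\label{eq:stable}
\E|K(U,\sigma)\setminus K(U,\Sigma)|\le2q,\qquad
\E|K(U',\sigma)\setminus K(U',\Sigma)|\le2q.
\end{equation}

Let $\phi(t)=\Pr_{i\sim x}[t\in K(i,\Sigma)]$. Then
\[
qu\ge\E|K(U,\Sigma)|=\sum_t\bigl(1-(1-\phi(t))^u\bigr)\ge\frac u2\sum_t\min\{\phi(t),1/u\}.
\]
Put $H=\{t:\phi(t)>\theta\}$. As $\theta\le1/u$, we get $|H|\le2q/\theta=T/8$ and $\E_{i\sim x}|K(i,\Sigma)\setminus H|\le2q$. Let $K_i=K(i,\Sigma)\setminus H$ if this set has size at most $u$, and $K_i=\emptyset$ otherwise. Item 1 holds.

Fix $\sigma$, write $i=i_u$, and let $C(U')=K(U',\sigma)\setminus K(U',\Sigma)$. Each of the following events has probability at most $\beta=2q/u$.
\begin{enumerate}
\item[(a)] $|K(i,\Sigma)\setminus H|>u$. This is Markov's inequality.
\item[(b)] $|C(U')|>u$. This is Markov's inequality and \eqref{eq:stable}.
\item[(c)] $K(i,\sigma)$ meets $K(U',\Sigma)\setminus H$. Given $i$, the first set has at most $Q$ positions. Each one outside $H$ lies in $K(U',\Sigma)$ with probability at most $u\theta$.
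\item[(d)] $K(i,\sigma)\not\subseteq K(U,\Sigma)\cup K(U',\sigma)$. For each $r\in[u]$, consider the positions of $K(i_r,\sigma)$ that lie neither in $K(U,\Sigma)$ nor in any $K(i_{r'},\sigma)$ with $r'\ne r$. These $u$ sets are disjoint subsets of $K(U,\sigma)\setminus K(U,\Sigma)$, and they have equal expected sizes. By \eqref{eq:stable}, the last is nonempty with probability at most $2q/u$.
\end{enumerate}
Fix $U'$ so that the union of these events has conditional probability at most $4\beta<1$. Event (b) depends only on $U'$, so it does not occur. Set $C_\sigma=C(U')$. When none of the events occurs, $K(i,\sigma)\subseteq K_i\cup C_\sigma\cup H$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:split} to both $x$ and $y$. Let $H$ now be the union of the two fixed sets, so $|H|\le T/4$, and remove $H$ from every $K_i$. Items 1 and 2 of the lemma remain true.

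Define $M^*(t,t')=0$ if $t$ and $t'$ lie in a common set $K_i$, for some $i$ in $x$ or $y$. Otherwise let $M^*(t,t')=1$. A position lies in at most $2s\theta$ of these sets. Hence each row and each column of $M^*$ has at most
\[
2s\theta u=O(q^3)=o(T)
\]
zeros, and those indexed by $H$ have none. By Lemma~\ref{lem:yesno}, replacing $M_a$ by $M^*$ gives a no instance.

Consider any deviation $j$ against $x$ in the corresponding bimatrix game. Let $\sigma=(j,M^*)$, and let $M^j$ be the entrywise product of $M^*$ and $\cross(C_\sigma\cup H)$. We have $|C_\sigma\cup H|\le u+T/4\le T/2$. The matrix $M^j$ differs from this cross in at most $u\cdot2s\theta u=O(q^4)$ entries. By \eqref{eq:q}, this is at most $\ell/(40\log\ell)$ when $c_0$ is small enough. So $M^j\in\mathcal C$, and $(x,y)$ succeeds when $M_a$ is replaced by $M^j$.

Suppose $K(i,\sigma)\subseteq K_i\cup C_\sigma\cup H$. Every entry of $M^*$ read by the tree of the cell of $i$ and $j$ has both positions in this union. If one of them is in $C_\sigma\cup H$, then $M^*$ and $M^j$ agree there by definition. Otherwise both are in $K_i$, and both matrices are zero there. The tree therefore has the same run on the two inputs.

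This happens with probability at least $1-4\beta$ over $i\sim x$. So the payoff of $j$ against $x$ differs by at most $4\beta$ between the two bimatrix games. The payoffs of $(x,y)$ itself are equal in both, by item 2 of Lemma~\ref{lem:free}. Thus $j$ gains at most $5\beta$ under $M^*$, and the same argument applies to deviations against $y$.

We conclude that the image of a no instance has a $5\beta$-equilibrium of value at least $W_2-\beta$. Since $5\beta\le\eps_2$, this contradicts the correctness of the reduction.
\end{proof}

\appendix
\section{The Product Code}\label{app:code}

The argument below follows \cite{DSW06}.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
By \cite{CRVW02}, there are constants $\Delta$ and $\kappa\in(0,1)$, and polynomial-time constructible bipartite graphs with $L$ left vertices of degree $\Delta$ and $L/4$ right vertices, in which every left set $U$ of size at most $\kappa L$ has at least $7\Delta|U|/8$ neighbors. Split the right vertices into as few vertices of degree at most $4\Delta$ as possible. This preserves the expansion and leaves at most $L/2$ right vertices, called \emph{checks}. Each set $U$ as above has at least $3\Delta|U|/4$ \emph{unique neighbors}, meaning checks incident to exactly one edge from $U$.

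The code consists of the words that sum to zero over the edges of every check. Its dimension is at least $L/2$. The unique neighbors show that it has no nonzero word of weight at most $\kappa L$. Let $E$ be a generator matrix.

Let $\gamma=\dist(R,S)$ and $Z=R+S$. By taking $\rho$ large, we may assume that $\gamma$ is below a small constant. Let $B$ be the set of columns of $Z$ with at least $\kappa L/(4\Delta)$ ones. Then $|B|\le4\Delta\gamma L/\kappa\le3\kappa L/8$.

Take a check with no neighbor in $B$. The rows of $R$ satisfy it, so the sum of the columns of $Z$ over this check equals the corresponding sum for $S$. This sum is a codeword of weight less than $\kappa L$, and hence is zero. Thus every row of $Z$ satisfies every check that avoids $B$.

Call a row of $Z$ \emph{light} if it has at most $\kappa L/2$ ones. We claim that the union $U$ of the supports of the light rows has size at most $4|B|/3\le\kappa L/2$. Add the light rows one at a time. After each addition, the union has size at most $\kappa L$ by induction. Each of its unique neighbors is violated by one of the rows added so far, and so has a neighbor in $B$. Hence $3\Delta|U|/4\le\Delta|B|$, which proves the claim.

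At most $2\gamma L/\kappa<\kappa L$ rows are not light. The indices of the light rows therefore contain a set $I$ of $d$ coordinates whose values can be chosen freely and determine a codeword. Let $M$ be the matrix whose columns are codewords and which agrees with $R$ on the rows in $I$. Its rows are linear combinations of rows of $R$, so they are codewords too, and $M=EXE^{\top}$ for some $X$. Outside $U$, the columns of $M$ and $S$ agree on $I$ and are therefore equal. This gives $\dist(S,M)\le|U|/L\le16\Delta\gamma/(3\kappa)$.
\end{proof}

\end{document}
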